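# Lexicographic Kuhn–Tucker Conditions for Integral Functionals

Claude

*Autonomous unpublished manuscript*

We study the problem $\inf\{I_f(x)+h(I_g(x)),\ x\in X\}$, assumed to have a finite value. The measure is complete, $\sigma$-finite and atomless, $X$ is decomposable and rich, $f$ and $g$ are measurable integrands, and $h$ is convex on a separable Banach space $Y$. For $Y=\mathbb R^n$, an exact pointwise duality formula holds without qualification if the Kuhn–Tucker multiplier is preceded by $n$ singular multipliers. More generally, for each countable ordinal $\alpha$, we show that $\alpha$ singular multipliers suffice for all integrable objectives if and only if a cone determined by the constraints is a closed subspace. In infinite dimension we assume that $X$ is defined by integrability conditions and that the convex data are ideally convex (for instance closed).

*Keywords:* integral functional, decomposable set, lexicographic multipliers, stability, facial reduction, growth conditions

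*Mathematics Subject Classification:* 49N15, 90C46, 28B20, 46G10

## 1. Introduction

On an atomless measure space, Lyapunov's theorem gives nonconvex integral problems a convex duality theory. Extending a result of J.-P. Aubin and I. Ekeland [2], A. Bourass and E. Giner prove in [4, Theorem 5.1] that, for $Y=\mathbb R^n$,
$$\inf_{x\in X}\{I_f(x)+h(I_g(x))\}=\max_{y^*}\Big\{\int_\Omega^*\inf_{e}\big(f(\omega,e)+\langle y^*,g(\omega,e)\rangle\big)\,d\mu-h^*(y^*)\Big\}.$$
They assume that the origin is in the relative interior of $R=I_g(\operatorname{Dom}I_g\cap\operatorname{dom}I_f)-\operatorname{dom}h$. Related value functions are studied in [8], and risk constraints in [9]. N. Sagara [15] obtains multipliers for Banach-valued constraints when the measure space is saturated and an interiority condition holds.

At boundary points, one classically uses several supporting functionals in succession. This idea appears in the work of G. B. Dantzig and A. Wald on the Neyman–Pearson lemma [7], in the lexicographic method of C. Olech [13], and in the facial reduction of J. M. Borwein and H. Wolkowicz [3]. A. S. Lewis [10], and I. Csiszár and F. Matúš [6], use faces to dispense with qualification in convex problems with finitely many linear constraints.

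We apply this idea to the problem of [4] and determine exactly when it succeeds. From $R$ we derive a decreasing family of sets $R^\alpha$, which stabilizes at a countable ordinal $d$. Under the assumptions summarized above, our main result is the following equivalence (Theorems 5.1 and 5.2):

> *A duality formula with $\alpha$ singular multipliers holds for every integrable objective if and only if $\mathbb R_+R^\alpha$ is a closed subspace.*

For $Y=\mathbb R^n$ the condition reduces to $\alpha\ge d$, and $d\le n$. So the qualification of [4] can be removed, and it is also necessary if one ordinary multiplier is to suffice for all objectives. In infinite dimension no saturation is required, and $R$ may have empty interior.

The sufficiency part in $\mathbb R^n$ combines [4] with the classical reduction. The necessity at each order and the transfinite theorem for nonconvex Banach-valued constraints are, to our knowledge, new.

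Section 2 introduces chains of multipliers and the sets $R^\alpha$. Section 3 proves stability under a condition of Attouch–Brezis type [1]. In section 4 we build an unstable problem whenever this condition fails. Section 5 contains the main theorems, their translation into pointwise optimality and growth conditions, and examples showing that every countable ordinal is needed.

## 2. Chains of multipliers and depth of the constraints

Throughout, $(\Omega,\tau,\mu)$ is a complete, $\sigma$-finite, atomless measure space, and $E$, $Y$ are separable Banach spaces. Integrands and graphs of multifunctions are $\tau\otimes\mathcal B(E)$-measurable. For an integrand $k$ and $x\in L_0(\Omega,E)$, we write $k(x)$ for $\omega\mapsto k(\omega,x(\omega))$. The upper integral of a scalar function $u$ is $I_u$, and $I_k(x)=I_{k(x)}$. We denote by $S_N$ the set of measurable a.e. selections of a multifunction $N$, and by $\psi_C$ the function equal to $0$ on $C$ and to $+\infty$ elsewhere.

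Let $[x,x']_A$ be the function equal to $x'$ on $A\in\tau$ and to $x$ elsewhere. A set is *decomposable* if it is stable under these operations. A subset $V$ of $S_N$ is *rich* in $S_N$ if, for each $z\in S_N$, there are sets $\Omega_k$ of finite measure, increasing a.e. to $\Omega$, and elements $x_k\in V$ with $x_k=z$ on $\Omega_k$. We use the following interchange rule.

**Theorem 2.1** ([4, Corollary 3.9]). *Let $N$ have nonempty values, let $V$ be decomposable and rich in $S_N$, and let $k$ be an $\bar{\mathbb R}$-valued integrand. If $\inf_V I_k<\infty$, then $\inf_VI_k=I_m$, where $m(\omega)=\inf_{e\in N(\omega)}k(\omega,e)$.*

Our data are a multifunction $M$ with nonempty values, a decomposable set $X$ rich in $S_M$, integrands $f:\Omega\times E\to\bar{\mathbb R}$ and $g:\Omega\times E\to Y$, and a convex function $h:Y\to\bar{\mathbb R}$. The Bochner integral $I_g(x)$ is defined on $\operatorname{Dom}I_g=\{x\in X:\ g(x)\in L_1(\Omega,Y)\}$. The infinite values of $g$ allowed in [4] are covered by replacing $M$ with $M\cap\operatorname{Dom}g$ and $X$ with $\operatorname{Dom}I_g$.

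Put
$$D=\{x\in\operatorname{Dom}I_g:\ I_f(x)<\infty\},\qquad C=\operatorname{dom}h,\qquad R=I_g(D)-C.$$
An element $x\in D$ is *feasible* if $I_g(x)\in C$. We consider
$$(\mathcal P)\qquad \inf\{I_f(x)+h(I_g(x)),\ x\text{ feasible}\},$$
and suppose that $\inf(\mathcal P)$ is finite. In particular $0\in R$.

Let $\alpha$ be a countable ordinal and $\Lambda=(y^*_\beta)_{\beta<\alpha}$ a family in $Y^*$. Start from $N_0(\omega)=\{e\in M(\omega):f(\omega,e)<\infty\}$ and $C_0=C$. For $\beta<\alpha$, set
$$m_\beta(\omega)=\inf_{e\in N_\beta(\omega)}\langle y^*_\beta,g(\omega,e)\rangle,\qquad s_\beta=\sup_{c\in C_\beta}\langle y^*_\beta,c\rangle .$$
Let $N_{\beta+1}(\omega)\subset N_\beta(\omega)$ and $C_{\beta+1}\subset C_\beta$ be the sets on which these bounds are attained. At limit ordinals, take intersections. By induction and the projection theorem [5, III.23], the functions $m_\beta$ and the graphs of the $N_\beta$ are measurable. We also put
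$$D_\beta=D\cap S_{N_\beta},\qquad R_\beta=R\cap\bigcap_{\gamma<\beta}\ker y^*_\gamma .$$

**Definition 2.2.** The family $\Lambda$ is a *chain* of length $\alpha$ if $I_{m_\beta}\ge s_\beta$ for every $\beta<\alpha$. Its members are called *singular multipliers*. For a chain $\Lambda$ and $y^*\in Y^*$, the dual value is
$$\Delta(\Lambda,y^*)=\int^*_\Omega\inf_{e\in N_\alpha(\omega)}\big(f(\omega,e)+\langle y^*,g(\omega,e)\rangle\big)\,d\mu-\sup_{c\in C_\alpha}\big(\langle y^*,c\rangle-h(c)\big).$$

For $\alpha=0$ this is the dual function of [4].

**Lemma 2.3.** *The family $\Lambda$ is a chain if and only if $y^*_\beta\ge0$ on $R_\beta$ for all $\beta<\alpha$. In that case, for $\beta\le\alpha$, $x\in D$ and $c\in C$,*
$$I_g(x)-c\in R_\beta\iff x\in D_\beta\ \text{ and }\ c\in C_\beta. \tag{2.1}$$
*Moreover, for every $y^*\in Y^*$,*
$$\Delta(\Lambda,y^*)=\inf_{x\in D_\alpha,\ c\in C_\alpha}\big\{I_f(x)+h(c)+\langle y^*,I_g(x)-c\rangle\big\}\le\inf(\mathcal P). \tag{2.2}$$

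**Proof.** Fix a feasible $x_0$ and put $c_0=I_g(x_0)$. Relation (2.1) is clear for $\beta=0$ and passes to countable limits.

Suppose that it holds for $\beta$. Then $x_0\in D_\beta$, $c_0\in C_\beta$ and $R_\beta=I_g(D_\beta)-C_\beta$. After discarding a null set, $N_\beta$ has nonempty values.

The decomposable set $D_\beta$ is rich in $S_{N_\beta}$. Indeed, given $z\in S_{N_\beta}$, take $\Omega_k$ and $x_k$ from the richness of $X$. Put $A_k=\Omega_k\cap\{\|g(z)\|\le k,\ f(z)\le k\}$. These sets increase a.e. to $\Omega$, and $[x_0,x_k]_{A_k}$ belongs to $D_\beta$ and equals $z$ on $A_k$.

If $\beta<\alpha$, Theorem 2.1 now gives $I_{m_\beta}=\inf_{x\in D_\beta}\langle y^*_\beta,I_g(x)\rangle$. So $I_{m_\beta}\ge s_\beta$ if and only if $y_\beta^*\ge0$ on $R_\beta$. When this is the case,
$$\langle y^*_\beta,I_g(x)\rangle\ge I_{m_\beta}\ge s_\beta\ge\langle y^*_\beta,c\rangle\qquad(x\in D_\beta,\ c\in C_\beta).$$
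Taking $(x,c)=(x_0,c_0)$ shows that $m_\beta$ is integrable, with integral $s_\beta$. Hence the two outer terms are equal exactly when $x\in D_{\beta+1}$ and $c\in C_{\beta+1}$. This proves (2.1) for $\beta+1$ and completes the induction.

The equality in (2.2) is Theorem 2.1 applied on $D_\alpha$. By (2.1), every feasible $x$ satisfies $x\in D_\alpha$ and $I_g(x)\in C_\alpha$, which gives the inequality. ∎

This proof uses only the existence of a feasible point. Taking $x=x_0$ in (2.1), we also see that $C_\beta$ is the intersection of $C$ with a closed affine subspace.

**Definition 2.4.** Put $R^0=R$ and
$$R^{\beta+1}=\{z\in R^\beta:\ \langle y^*,z\rangle=0\text{ for every }y^*\in Y^*\text{ that is nonnegative on }R^\beta\}.$$
Take intersections at limit ordinals. The *depth* $d$ is the least ordinal such that $R^{d+1}=R^d$.

The depth is the analogue of the singularity degree of conic programming [16].

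**Lemma 2.5.** *The depth is countable, and $d\le n$ if $\dim Y=n$. Every chain of length $\alpha$ satisfies $R_\alpha\supset R^\alpha$. For each countable $\alpha$, some chain of length $\alpha$ satisfies $R_\alpha=R^\alpha$.*

**Proof.** If $R^{\beta+1}\ne R^\beta$, some functional vanishes on $R^{\beta+1}$ but not on $R^\beta$. So the closed spans of the $R^\beta$, $\beta\le d$, decrease strictly. A strictly decreasing well-ordered family of closed subsets of a separable metric space is countable. In dimension $n$, the dimensions of the spans give $d\le n$.

If a chain satisfies $R_\beta\supset R^\beta$, then $y_\beta^*$ is nonnegative on $R^\beta$ and therefore vanishes on $R^{\beta+1}$. The second assertion follows by induction.

For the last one, consider the functionals of norm at most $1$ that are nonnegative on $R^\beta$. They form a weak\* compact metrizable set. Let $(z_k^*)$ be weak\* dense in it, and put $y^*_\beta=\sum_k2^{-k}z_k^*$. Then $y_\beta^*\geq0$ on $R^\beta$ and $R^\beta\cap\ker y^*_\beta=R^{\beta+1}$. By Lemma 2.3, this defines the required chain. ∎

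## 3. Stability under a closed cone condition

A subset of a Banach space is *ideally convex* [12] if it contains $\sum_k\lambda_ks_k$ whenever $(s_k)$ is a bounded sequence in it, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Closed convex sets and finite-dimensional convex sets are ideally convex, and the class is stable under intersection; see [18, §1.2].

We say that $X$ is *of integral type* if there are integrands $\varphi_1\ge\varphi_2\ge\cdots$, with values in $[0,\infty]$, such that
$$X=\{x\in L_0(\Omega,E):\ I_{\varphi_j}(x)<\infty\text{ for some }j\}.$$
Examples are $S_M$ and its intersections with Orlicz spaces or with $L_p(\Omega,E)$, $1\le p\le\infty$. Our assumption is

**(A)** *either $\dim Y<\infty$, or $X$ is of integral type and $\operatorname{epi}h$ is ideally convex.*

Richness is not used in sections 3 and 4.

**Theorem 3.1.** *Assume (A). If $\mathbb R_+R$ is a closed subspace, there is $y^*\in Y^*$ such that*
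$$I_f(x)+h(c)+\langle y^*,I_g(x)-c\rangle\ge\inf(\mathcal P)\qquad(x\in D,\ c\in C).$$

The proof uses J. J. Uhl's approximate form of Lyapunov's theorem [17], followed by an iteration of the kind used for open mapping theorems. Variations on small sets are used in a related way in infinite-dimensional control [11].

A *quadruple* is an element $q=(x,u,c,r)$ with $x\in D$, $u\in L_1(\Omega,\mathbb R)$, $f(x)\le u$ a.e. and $(c,r)\in\operatorname{epi}h$. Put
$$z(q)=I_g(x)-c,\qquad v(q)=\int_\Omega u\,d\mu+r .$$
The range of $z$ is $R$, and $\inf(\mathcal P)=\inf\{v(q):z(q)=0\}$. We must find $y^*$ such that $v+\langle y^*,z\rangle\ge\inf(\mathcal P)$.

Given quadruples $q,q'$, a number $t\in[0,1]$ and $A\in\tau$, their *mixture* is the quadruple
$$q''=\big([x,x']_A,\ [u,u']_A,\ (1-t)c+tc',\ (1-t)r+tr'\big).$$
We say that $A$ *splits* an integrable function $\rho$ if $\int_A\rho\,d\mu=t\int_\Omega\rho\,d\mu$.

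**Lemma 3.2.** *Given $q,q',t$ and $\varepsilon>0$, one can choose $A$ splitting $u,u',|u|,|u'|$ and any prescribed finite family of integrable scalar functions, in such a way that*
$$v(q'')=(1-t)v(q)+tv(q'),\qquad\|z(q'')-(1-t)z(q)-tz(q')\|\le\varepsilon .$$
*If $\dim Y<\infty$, one can take $\varepsilon=0$.*

**Proof.** Let $\xi=g(x')-g(x)$. Choose an integrable simple function $\xi'$ with $\|\xi-\xi'\|_1\le\varepsilon$; in finite dimension take $\xi'=\xi$. By Lyapunov's theorem, some set $A$ splits $\xi'$ and all the scalar functions concerned. The equality follows. The vector to be estimated is $\int(1_A-t)(\xi-\xi')\,d\mu$, whose norm is at most $\varepsilon$. ∎

Thus $\overline R$ is convex, and $R$ is convex in finite dimension. Let $Z$ be the closed span of $R$.

In the next two lemmas, $X$ is of integral type and $\operatorname{epi}h$ is ideally convex. Adding $\|g\|$ to each $\varphi_j$, we obtain a description of $\operatorname{Dom}I_g$ in which $\varphi_j\ge\|g\|$. Put
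$$Q_j=\{q:\ I_{\varphi_j}(x)+\|u\|_1+\|c\|+|r|\le j\},\qquad B_j=\overline{z(Q_j)}\subset Z .$$
The sets $Q_j$ increase and contain every quadruple between them, and $v\le j$ on $Q_j$. If $q,q'\in Q_j$ and the set $A$ of Lemma 3.2 also splits $\varphi_j(x)$ and $\varphi_j(x')$, then $q''\in Q_j$. In particular $B_j$ is convex.

**Lemma 3.3.** *Suppose that $B_j$ contains the closed ball of $Z$ with centre $0$ and radius $2\eta>0$. Let $a\in Z$ with $\|a\|\le\eta$, and let $q$ satisfy $\|z(q)-a\|\le\delta$, where $0<\delta\le\eta/4$. Then there is a quadruple $\hat q$ such that*
$$z(\hat q)=a,\qquad v(\hat q)\le v(q)+\frac{2\delta}{\eta}\,|j-v(q)|.$$

**Proof.** Choose $i\ge j$ with $q\in Q_i$, and a strictly positive integrable function $w$. Put $\delta_k=2^{-k}\delta$ and $t_k=\delta_k/\eta\le1/4$. Starting from $q_0=q$, we construct $q_k\in Q_i$ such that $a_k=z(q_k)-a$ satisfies $\|a_k\|\le\delta_k$.

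The point $a-a_k/t_k$ of $Z$ has norm at most $2\eta$. So there is $q'_k\in Q_j$ with
$$\|z(q_k')-a+a_k/t_k\|\le\eta/8 .$$
Let $q_{k+1}$ be a mixture of $q_k$ and $q'_k$ given by Lemma 3.2, with weight $t_k$ and error $\delta_k/8$. We require its set $A_k$ to split $w$, $\varphi_i(x_k)$ and $\varphi_i(x'_k)$. Then $q_{k+1}\in Q_i$, and
$$\|a_{k+1}\|\le\|(1-t_k)a_k-a_k\|+t_k\eta/8+\delta_k/8\le\delta_k/2 .$$

Since $\sum_k\int_{A_k}w\,d\mu<\infty$, almost every $\omega$ belongs to finitely many $A_k$. Hence $(x_k(\omega),u_k(\omega))$ is eventually constant. Let $(\hat x,\hat u)$ be its limit. We have $f(\hat x)\le\hat u$ a.e., and Fatou's lemma gives $I_{\varphi_i}(\hat x)\le i$, so $\hat x\in\operatorname{Dom}I_g$. The splitting properties give
$$\|g(x_{k+1})-g(x_k)\|_1\le2it_k,\qquad\|u_{k+1}-u_k\|_1\le2it_k .$$
Therefore $g(x_k)\to g(\hat x)$ and $u_k\to\hat u$ in $L_1$. In particular $\hat x\in D$.

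Put $\theta=\prod_{l\geq0}(1-t_l)$ and $\theta_k=t_k\prod_{l>k}(1-t_l)$, so that $\theta+\sum_k\theta_k=1$. The sequence $(c_k,r_k)$ converges to
$$(\hat c,\hat r)=\theta(c,r)+\sum_k\theta_k(c_k',r_k'),$$
which belongs to $\operatorname{epi}h$ by ideal convexity. So $\hat q=(\hat x,\hat u,\hat c,\hat r)$ is a quadruple, and $z(\hat q)=a$. Finally,
$$v(\hat q)=\theta v(q)+\sum_k\theta_kv(q'_k)\le\theta v(q)+(1-\theta)j,$$
and $1-\theta\le\sum_kt_k=2\delta/\eta$. ∎

**Lemma 3.4.** *The cone $\mathbb R_+R$ is a closed subspace if and only if some $B_j$ is a neighbourhood of $0$ in $Z$.*

**Proof.** If $B_j$ is such a neighbourhood, Lemma 3.3 shows that $R$ contains a ball of $Z$ centred at $0$. Hence $\mathbb R_+R=Z$.

Conversely, suppose that $\mathbb R_+R=Z$. For large $j$, the convex set $B_j$ contains $0$. So $Z$ is the union of the closed sets $mB_j$, $m,j\in\mathbb N$. By Baire's theorem, some $B_j$ has an interior point $z_1$ in $Z$. Write $-z_1=tz_2$ with $t\ge0$ and $z_2\in B_i$, $i\ge j$. Then $0=(z_1+tz_2)/(1+t)$ is interior to $B_i$. ∎

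**Proof of Theorem 3.1.** First let $\dim Y<\infty$; this is the case treated in [4]. By Lemma 3.2, the function $p(a)=\inf\{v(q):z(q)=a\}$ is convex. It is finite at $0$, which is in the relative interior of its domain $R$. Hence $\partial p(0)\neq\emptyset$ [14, Theorems 7.2 and 23.4], and any $y^*\in-\partial p(0)$ is suitable.

In the other case, let $K$ be the closure in $Z\times\mathbb R$ of the set of pairs $(z(q),v(q))$. It is convex by Lemma 3.2, and it is stable under increase of the last coordinate. Take $j$ as in Lemma 3.4. Since $K\supset B_j\times[j,\infty)$, the interior of $K$ is nonempty.

If $(0,s)\in K$, Lemma 3.3 with $a=0$ and $\delta\to0$ gives $\inf(\mathcal P)\le s$. So $(0,\inf(\mathcal P))$ is not interior to $K$. There is therefore a nonzero $(y^*,\lambda)\in Z^*\times\mathbb R$ with
$$\langle y^*,a\rangle+\lambda(s-\inf(\mathcal P))\ge0\qquad((a,s)\in K).$$
Necessarily $\lambda\ge0$. If $\lambda=0$, then $y^*\ge0$ on $B_j$, which forces $y^*=0$. Thus $\lambda>0$. We divide by $\lambda$ and extend $y^*$ to $Y$. ∎

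## 4. Construction of unstable problems

**Theorem 4.1.** *Let $V$ be a decomposable set on which $g(x)$ is integrable, of integral type if $\dim Y=\infty$. Let $C$ be ideally convex, and let $x_0\in V$ satisfy $I_g(x_0)\in C$. Put $R=I_g(V)-C$, and suppose that $\mathbb R_+R$ is not a closed subspace.*

*Then there exist a real-valued integrand $f$, with $f(x)$ integrable for all $x\in V$, and a function $h:C\to[-1,\infty)$ with ideally convex epigraph, such that:*

*(i) $I_f(x)+h(I_g(x))\ge0$ whenever $x\in V$ and $I_g(x)\in C$, with equality at $x_0$;*

*(ii) for every $y^*\in Y^*$, there are $x\in V$ and $c\in C$ with $I_f(x)+h(c)+\langle y^*,I_g(x)-c\rangle<0$.*

**Proof.** Subtract $g(x_0)$ from $g$ and $I_g(x_0)$ from $C$. This does not change the differences $I_g(x)-c$. We may therefore assume that $g(x_0)=0$ and $0\in C$. We use the notation of section 3 for the data $(V,0,g,\psi_C)$, and write $s^-=\max(-s,0)$.

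**Lemma 4.2.** *There are sets $V^j$ increasing to $V$ with the following property. For every $j$ and all $\varepsilon,m>0$, there is $y^*\in Y^*$ such that:*

*(a) $\int\langle y^*,g(x)\rangle^-d\mu\le\varepsilon$ for $x\in V^j$, and $\langle y^*,c\rangle\le\varepsilon$ for $c\in C$ with $\|c\|\le j$;*

*(b) there are pairs $(x,c)\in V\times C$, with $\|g(x)\|_1+\|c\|$ arbitrarily small, such that $z=I_g(x)-c$ satisfies $\langle y^*,z\rangle>m\|z\|$.*

**Proof of 4.2.** It is enough to obtain the inequality in (b) for one pair $(x,c)$. Indeed, mix $(x_0,0,0,0)$ with $(x,0,c,0)$, with weight $t$ and error $t^2$, on a set splitting $\|g(x)\|$. This multiplies $\|g(x)\|_1+\|c\|$ by $t$ and replaces $z$ with $tz+O(t^2)$. The strict inequality persists for small $t>0$.

Note also that, for $x\in V$ and $A=\{\langle y^*,g(x)\rangle<0\}$,
$$\langle y^*,I_g([x_0,x]_A)\rangle=-\int\langle y^*,g(x)\rangle^-d\mu. \tag{4.1}$$

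Suppose first that some $y^*$ is nonnegative and not identically zero on $R$. Then $y^*\le0$ on $C$, and (4.1) vanishes for every $x\in V$. A large multiple of $y^*$ satisfies (a) and (b), with $V^j=V$.

Suppose now that there is no such functional. Since $\overline R$ is convex, the separation theorem shows that $\mathbb R_+R$ is dense in $Z$. In finite dimension this convex cone would equal $Z$, contrary to the hypothesis. So $\dim Y=\infty$, and by Lemma 3.4 no $B_j$ is a neighbourhood of $0$ in $Z$.

Put $V^j=\{x\in V:I_{\varphi_j}(x)\le j\}$. It suffices to consider $j$ so large that $x_0\in V^j$. Choose $a\in Z\setminus B_{2j}$ with $\|a\|<\varepsilon/(2m)$. Separating $a$ from $B_{2j}$, we get $y^*\in Z^*$ of norm $2m$ with $y^*\ge-\varepsilon$ on $B_{2j}$. Extend it to $Y$.

For $x\in V^j$, $A\in\tau$ and $c\in C$ with $\|c\|\le j$, the quadruples $([x_0,x]_A,0,0,0)$ and $(x_0,0,c,0)$ belong to $Q_{2j}$. With (4.1), this gives (a). The density of $\mathbb R_+R$ in $Z$ gives $z\in R$ with $\langle y^*,z\rangle>m\|z\|$. ∎

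**End of the proof of 4.1.** We choose inductively $y_j^*\in Y^*$ and $(x_j,c_j)\in V\times C$ for $j\ge1$. Write
$$z_j=I_g(x_j)-c_j,\qquad\ell_j=y_1^*+\dots+y_j^*,\qquad\ell_0=0.$$
At step $j$, take $i_j\ge j$ such that $x_1,\dots,x_{j-1}\in V^{i_j}$, and put
$$\varepsilon_j=2^{-j}\min\{1,\|z_1\|,\dots,\|z_{j-1}\|\}.$$
Apply Lemma 4.2 with $i_j$, $\varepsilon_j$ and $m=j+\|\ell_{j-1}\|$. We obtain
$$\int\langle y_j^*,g(x)\rangle^-d\mu\le\varepsilon_j\quad(x\in V^{i_j}),\qquad\langle y_j^*,c\rangle\le\varepsilon_j\quad(c\in C,\ \|c\|\le i_j), \tag{4.2}$$
$$\langle\ell_j,z_j\rangle>j\|z_j\|,\qquad(\|g(x_j)\|_1+\|c_j\|)\Big(1+\sum_{l\le j}\|y^*_l\|\Big)\le2^{-j}. \tag{4.3}$$
In particular $z_j\ne0$, so the induction can continue.

Put
$$w_j(\omega)=\|y_j^*\|\sum_{k\ge j}\|g(\omega,x_k(\omega))\|,\qquad b_j=\|y_j^*\|\sum_{k\ge j}\|c_k\| .$$
By (4.3), $\sum_j(\|w_j\|_1+b_j)\le1$. Define
$$f_j(\omega,e)=\max\{-\langle y_j^*,g(\omega,e)\rangle,\,-w_j(\omega)\},\qquad h_j(c)=\max\{\langle y_j^*,c\rangle,\,-b_j\}.$$
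We have $-w_j\le f_j\le\langle y_j^*,g\rangle^-$ and $-b_j\le h_j\le\max(y_j^*,0)$. Each $x\in V$ and each $c\in C$ is covered by (4.2) for all large $j$. Hence $\sum_j\|f_j(x)\|_1$ and $\sum_j|h_j(c)|$ are finite.

Let $f=\sum_jf_j$ where this series converges absolutely, and $f=0$ elsewhere. Let $h=\sum_jh_j$ on $C$. Then $f(x)$ is integrable for $x\in V$, with $I_f(x)=\sum_jI_{f_j}(x)$, and $h\ge-1$. Up to an additive constant, $h$ is the restriction to $C$ of the lower semicontinuous convex function $\sum_j(h_j+b_j)$. Its epigraph is therefore ideally convex.

For every $j$ we have $I_{f_j}(x)+h_j(c)\ge-\langle y_j^*,I_g(x)-c\rangle$. Also $f_j(x_0)=0$ and $h_j(0)=0$. This proves (i).

Now fix $k$. For $j\le k$, the truncations are inactive at $x_k$ and $c_k$, so that
$$I_{f_j}(x_k)+h_j(c_k)=-\langle y_j^*,z_k\rangle.$$
For $j>k$, relation (4.2) bounds the left side by $2\varepsilon_j\le2^{1-j}\|z_k\|$. Summing and using (4.3), we find
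$$I_f(x_k)+h(c_k)+\langle y^*,z_k\rangle\le(1-k+\|y^*\|)\,\|z_k\| .$$
The right side is negative for large $k$, which proves (ii). ∎

## 5. Exact duality, lexicographic conditions and growth conditions

We return to the data of section 2. For a countable ordinal $\alpha$, consider the formula
$$(\mathrm{KT}_\alpha)\qquad\inf(\mathcal P)=\max\{\Delta(\Lambda,y^*):\ \Lambda\text{ a chain of length }\alpha,\ y^*\in Y^*\}.$$
It includes the attainment of the maximum.

**Theorem 5.1.** *Assume (A). If $\mathbb R_+R^\alpha$ is a closed subspace, then $(\mathrm{KT}_\alpha)$ holds. If $Y=\mathbb R^n$, then $(\mathrm{KT}_\alpha)$ holds for every $\alpha\ge d$, and in particular for $\alpha=n$, without any qualification.*

**Proof.** By Lemma 2.5, there is a chain $\Lambda$ with $R_\alpha=R^\alpha$. Replace $X$ with $D_\alpha$, and give $h$ the value $+\infty$ outside $C_\alpha$. By (2.1), the new problem has the same feasible points and the same value, and its set $R$ is $R^\alpha$.

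Assumption (A) is preserved. Indeed, $D_\alpha$ is described by the integrands
$$\varphi_j+\|g\|+\max(f,0)+\psi_{N_\alpha(\omega)}(e),$$
and $C_\alpha$ is the intersection of $C$ with a closed affine subspace. Theorem 3.1 and (2.2) now give $y^*$ with $\Delta(\Lambda,y^*)=\inf(\mathcal P)$. By (2.2), no dual value is larger.

If $Y=\mathbb R^n$ and $\alpha\ge d$, then $R^\alpha=R^d$. This set is convex, being the intersection of $R$ with a subspace. Every functional that is nonnegative on it vanishes on it. So the convex cone $\mathbb R_+R^d$ is dense in its finite-dimensional span, and hence equals that span. ∎

Theorem 5.1 of [4] is the case $Y=\mathbb R^n$, $d=\alpha=0$.

For the converse, we fix the constraints $(X,g,C)$ and let the objective vary. We call $(f,h)$ an *integrable objective* if:

- $f$ is real-valued and $f(x)$ is integrable for every $x\in\operatorname{Dom}I_g$;
- $h$ is real-valued on $C$, equals $+\infty$ elsewhere, and has an ideally convex epigraph;
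- $\inf(\mathcal P)$ is finite.

All such objectives have the same set $R=I_g(\operatorname{Dom}I_g)-C$, the same chains and the same depth.

**Theorem 5.2.** *Let $C$ be ideally convex, let $0\in R$, and suppose that $\dim Y<\infty$ or that $X$ is of integral type. For a countable ordinal $\alpha$, the following are equivalent:*

*(i) $(\mathrm{KT}_\alpha)$ holds for every integrable objective;*

*(ii) $\mathbb R_+R^\alpha$ is a closed subspace;*

*(iii) $\alpha\ge d$ and $\mathbb R_+R^d$ is a closed subspace.*

*If $Y=\mathbb R^n$, these assertions are equivalent to $\alpha\ge d$.*

**Proof.** If (ii) holds, then $R^{\alpha+1}=R^\alpha$, so $\alpha\ge d$ and $R^\alpha=R^d$. Thus (ii) and (iii) are equivalent. Theorem 5.1 shows that (ii) implies (i), and its proof gives the last assertion.

Suppose that (ii) fails. Take a chain with $R_\alpha=R^\alpha$, and denote by $N_\beta,D_\beta,C_\beta$ its associated sets. Fix a feasible $x_0$. As in the preceding proof, $D_\alpha$ is of integral type if $X$ is, and $C_\alpha$ is ideally convex. Theorem 4.1 applies to $(D_\alpha,C_\alpha,x_0)$ and provides a pair $(f,h)$. We extend it as follows:

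- $\tilde f=f$ on the graph of $N_\alpha$, and $\tilde f=0$ elsewhere;
- $\tilde h=h$ on $C_\alpha$, $\tilde h=-1$ on $C\setminus C_\alpha$, and $\tilde h=+\infty$ outside $C$.

For $x\in\operatorname{Dom}I_g$, let $A=\{\omega:x(\omega)\in N_\alpha(\omega)\}$. Then $[x_0,x]_A\in D_\alpha$, so $\tilde f(x)=1_Af([x_0,x]_A)$ is integrable.

To check that $\operatorname{epi}\tilde h$ is ideally convex, let $(c,r)=\sum_k\lambda_k(c_k,r_k)$, where $(c_k,r_k)$ is bounded in $\operatorname{epi}\tilde h$, $\lambda_k>0$ and $\sum_k\lambda_k=1$. Then $c\in C$ and $r\ge-1$. This settles the case $c\notin C_\alpha$. If $c\in C_\alpha$, induction on $\beta$ shows that all the $c_k$ belong to every $C_\beta$, $\beta\le\alpha$: when they belong to $C_\beta$ with $\beta<\alpha$, the inequalities $\langle y_\beta^*,c_k\rangle\le s_\beta=\langle y^*_\beta,c\rangle$ must be equalities. The ideal convexity of $\operatorname{epi}h$ then gives $\tilde h(c)\le r$.

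Every feasible $x$ lies in $D_\alpha$ and satisfies $I_g(x)\in C_\alpha$. By 4.1(i), the pair $(\tilde f,\tilde h)$ is therefore an integrable objective with value $0$, attained at $x_0$.

Let $\Lambda'$ be any chain of length $\alpha$. By Lemma 2.5 and (2.1), its final sets contain $D_\alpha$ and $C_\alpha$. So (2.2) and 4.1(ii) give $\Delta(\Lambda',y^*)<0$ for every $y^*$. Hence (i) fails. ∎

**Remark 5.3.** For an equality constraint $I_g(x)=a$, the function $\tilde h$ above is $\psi_{\{a\}}$, so only $f$ needs to vary. For general $C$, we do not claim that $\tilde h$ is lower semicontinuous.

The necessity relies on the absence of atoms. On a single atom of mass $1$, take $M=\{0,1\}$, $g(e)=e$ and $C=\{0\}$. Then $d=1$, but every real-valued $f$ has the ordinary multiplier $f(0)-f(1)$.

The next two corollaries give, in $\mathbb R^n$, versions without qualification of the optimality and growth conditions of [4, §5].

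**Corollary 5.4** (Lexicographic Kuhn–Tucker conditions). *Assume (A) and that $\mathbb R_+R^\alpha$ is a closed subspace; for instance, let $Y=\mathbb R^n$ and $\alpha=n$. A feasible $x_0$ is a minimizer of $(\mathcal P)$ if and only if there are $(y_\beta^*)_{\beta<\alpha}$ and $y^*$ in $Y^*$ such that:*

*(i) for a.e. $\omega$, the point $x_0(\omega)$ lexicographically minimizes on $N_0(\omega)$ the map*
$$e\mapsto\big((\langle y^*_\beta,g(\omega,e)\rangle)_{\beta<\alpha},\ f(\omega,e)+\langle y^*,g(\omega,e)\rangle\big);$$

*(ii) the point $I_g(x_0)$ lexicographically maximizes on $C$ the map*
$$c\mapsto\big((\langle y^*_\beta,c\rangle)_{\beta<\alpha},\ \langle y^*,c\rangle-h(c)\big).$$

**Proof.** Put $c_0=I_g(x_0)$. If $x_0$ is a minimizer, take $(\Lambda,y^*)$ from Theorem 5.1. By (2.1), $x_0\in D_\alpha$ and $c_0\in C_\alpha$. The equality $\Delta(\Lambda,y^*)=I_f(x_0)+h(c_0)$ forces the pointwise infimum in Definition 2.2 to be attained a.e. at $x_0(\omega)$, and the supremum to be attained at $c_0$. This gives (i) and (ii).

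Conversely, (i) and (ii) give inductively $m_\beta=\langle y_\beta^*,g(x_0)\rangle$ a.e. and $s_\beta=\langle y_\beta^*,c_0\rangle$. So the family is a chain, and its dual value with $y^*$ is $I_f(x_0)+h(c_0)$. We conclude by (2.2). ∎

**Corollary 5.5** (Growth conditions). *Let $C\subset\mathbb R^n$ be convex and $r\in\mathbb R$. Suppose that $I_g(x)\in C$ for some $x\in D$. The following are equivalent:*

*(i) $I_f(x)\ge r$ for all $x\in\operatorname{Dom}I_g$ such that $I_g(x)\in C$;*

*(ii) there are a chain of length $n$, a vector $y^*$ and an integrable function $u$ such that $\int u\,d\mu\ge r+\sup_{c\in C_n}\langle y^*,c\rangle$ and, for a.e. $\omega$,*
$$f(\omega,e)+\langle y^*,g(\omega,e)\rangle\ge u(\omega)\qquad(e\in N_n(\omega)).$$

**Proof.** Take $h=\psi_C$. Under (i), the value of $(\mathcal P)$ is finite. Theorem 5.1 gives (ii), with $u$ the pointwise infimum of Definition 2.2. The converse follows from (2.2). ∎

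**Example 5.6** (Every countable ordinal is needed). Let $\alpha\ge1$ be countable, and let $Y=\ell_2(\alpha)$, with canonical basis $(\mathbf e_\beta)_{\beta<\alpha}$. Let $\Omega$ be the set of $(\beta,\gamma,\sigma,t)$ with $\beta\le\gamma<\alpha$, $\sigma=\pm1$ and $t\in(0,1)$. We give the countably many triples $(\beta,\gamma,\sigma)$ positive weights of sum $1$, and use Lebesgue measure in $t$. Let $\Omega_\beta$ be the part of $\Omega$ with first coordinate $\beta$. Put
$$\xi(\beta,\gamma,\sigma,t)=t\mathbf e_\beta+\sigma\mathbf e_\gamma\ \text{ if }\gamma>\beta,\qquad\xi(\beta,\beta,\sigma,t)=t\mathbf e_\beta .$$
Take $M=[0,1]$, $X=S_M$, $g(\omega,e)=e\,\xi(\omega)$ and $C=\{0\}$.

We claim that, for $\beta\le\alpha$, one has $I_g(x)\in R^\beta$ if and only if $x=0$ a.e. on $\bigcup_{\gamma<\beta}\Omega_\gamma$. The claim is clear for $\beta=0$ and passes to limits. Suppose that it holds for some $\beta<\alpha$, and let $y^*\ge0$ on $R^\beta$. Then $\langle y^*,\xi\rangle\ge0$ a.e. on $\Omega_\beta$. Letting $t\to0$ with both signs $\sigma$, we get $\langle y^*,\mathbf e_\gamma\rangle=0$ for $\gamma>\beta$. So, on $R^\beta$, the functional $y^*$ is a multiple of the coordinate of index $\beta$. This coordinate equals $\int_{\Omega_\beta}t\,x\,d\mu\ge0$, which proves the claim for $\beta+1$.

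Thus $d=\alpha$ and $R^\alpha=\{0\}$. By Theorem 5.2, exactly $\alpha$ singular multipliers are needed. For $\alpha=n$, this shows that the number $n$ in Theorem 5.1 cannot be lowered.

Shorter chains can even leave a gap. Let $f(\omega,e)=-1$ for $e>0$ and $f(\omega,e)=0$ otherwise. The only feasible point is $0$, so $\inf(\mathcal P)=0$. For a chain of length $\beta<\alpha$, the set $D_\beta$ contains $s1_{\Omega_\beta}$ for all $s\in(0,1]$. Letting $s\to0$ in (2.2), we obtain $\Delta(\Lambda,y^*)\le-\mu(\Omega_\beta)$ for every $y^*$.

**Example 5.7** (A cone that is not closed). We adapt Lyapunov's classical counterexample. Let $(\chi_k)$ be the real trigonometric basis of $L_2(0,1)$, and let $\xi=(2^{-k}\chi_k)_k$, with values in $\ell_2$. Take $M=[-1,1]$, $X=S_M$, $g(\omega,e)=e\,\xi(\omega)$, $C=\{0\}$ and $f(\omega,e)=-e^2$.

Since $I_g$ is injective, $\inf(\mathcal P)=0$. Since $R$ is symmetric, $d=0$, the cone $\mathbb R_+R$ is a subspace, and $D_\alpha=X$ for every chain. Testing (2.2) with $x=1$ and $x=-1$ gives $\Delta(\Lambda,y^*)\le-1$ for all $\Lambda$ and $y^*$. So the word "closed" cannot be omitted from Theorem 5.1, whatever the length of the chains.
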